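# Sampling the High-Temperature Sherrington–Kirkpatrick Model as a Subsampling Problem: The Sharp Per-Variable Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling methods for graphical models evaluate only some of the factors attached to each variable. We study how few factors suffice to sample the whole model, for the zero-field Gaussian Sherrington–Kirkpatrick model on $N$ variables at a fixed inverse temperature $\beta\le1$. Computation is unrestricted, and the total variation error is averaged over the couplings. We find a sharp threshold. If a sampler may read a fraction $q>\beta^2$ of the couplings of each variable, a single random subsample gives error tending to zero. If $q<\beta^2$, the error of every sampler tends to one, however adaptively it reads. The lower bound follows from a new random matrix theorem: adaptively revealing at most a fixed fraction $q$ of each row of a Gaussian Wigner matrix gives a matrix of norm at most $2\sqrt q+o(1)$ with high probability. When only the total number of reads is limited, we determine it within a factor $4\log2$.

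## 1 Introduction

Many inference problems require samples from a discrete model in which every variable interacts with a large share of the others. The factors then far outnumber the variables, and evaluating them can be the main expense. This paper asks how many of them have to be evaluated at all.

Consider binary variables $x\in\{\pm1\}^N$ with the distribution
$$
p_J(x)\propto e^{\beta H_J(x)},\qquad H_J(x)=\sum_{i<j}J_{ij}x_ix_j, \tag{1}
$$
where the couplings $J_{ij}$ are independent $\mathcal N(0,1/N)$ variables. This is the Sherrington–Kirkpatrick (SK) model. It is also the pairwise coreference model studied by Chen and Ghahramani (2016), with two clusters and random similarity scores. The conditional distribution of each variable is a product of $N-1$ factors.

One line of work makes a single update cheap by allowing a small error. Sequential tests were introduced for Metropolis–Hastings steps (Korattikara et al., 2014; Bardenet et al., 2014). Chen and Ghahramani (2016) extended them to discrete conditionals through a bandit formulation. A second line preserves the stationary distribution with auxiliary variables (Maclaurin and Adams, 2014; De Sa et al., 2018; Zhang and De Sa, 2019).

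Both lines bound the cost of one update. A chain makes many updates and draws a new subsample for each, so it may read almost every factor before it returns a sample. Whether that is necessary is a question about all algorithms, including those that use the values already seen to decide what to read next.

We answer this question for (1) with $\beta\le1$ fixed, when the cost is the largest number of couplings read for any one variable. **The answer is $(1+o(1))\beta^2N$.** In terms of the variance $\sigma^2=\beta^2/N$ of one log-factor, this is $N^2\sigma^2$. A non-adaptive algorithm attains it, and adaptivity does not improve even the constant. The algorithm needs one draw from a diluted model, which takes polynomial time if the fraction read exceeds $16\beta^2$.

Sec. 2 states the threshold and connects it to random matrices. Sec. 3 gives the algorithm and the matching limit. Related work is reviewed in Sec. 4, and Sec. 5 lists what remains open. Appx. A contains the remaining proofs.

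## 2 Approximate Sampling with a Reading Budget

### 2.1 Sampling as a Query Problem

A *sampler* knows $N$ and $\beta$. It reads couplings one at a time, choosing each from the earlier values and its private randomness, and then outputs $X\in\{\pm1\}^N$. Computation is free, and so is the reuse of a coupling already read.

Let $\hat p_J$ be the law of $X$ given $J$. The *error* of the sampler is $\mathbb E_J\|\hat p_J-p_J\|_{\mathrm{TV}}$. The sampler has *budget* $q$ if it never reads more than $qN$ of the couplings that involve any one variable. Limits are taken as $N\to\infty$, with one sampler for each $N$, and "w.h.p." means with probability tending to one.

**Theorem 1.** *Fix $\beta,q\in(0,1]$.*

*(a) If $q>\beta^2$, there is a non-adaptive sampler with budget $q$ whose error tends to $0$.*

*(b) If $q<\beta^2$, the error of every sampler with budget $q$ tends to $1$. Moreover, there are a constant $c>0$ and sets $\Omega_J$ with $\mathbb E\,p_J(\Omega_J)\to1$ such that, w.h.p., the output differs from every point of $\Omega_J$ in at least $cN$ coordinates.*

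Part (b) covers every subsampled Markov chain, whatever its update rule or running time, provided that couplings read during preprocessing are counted.

### 2.2 The Query Problem as a Random Matrix Problem

View $J$ as a symmetric matrix with zero diagonal. Let $A$ agree with $J$ on the couplings that were read and vanish elsewhere. Let $D=\operatorname{diag}(d_i)$, where $Nd_i$ is the number of couplings of variable $i$ that were read. Define symmetric matrices $Q_k=Q_k(A,D)$ by the power series
$$
G(\theta)=(I-\theta A+\theta^2D)^{-1}=\sum_{k\ge0}\theta^kQ_k. \tag{2}
$$
Thus $Q_0=I$, $Q_1=A$ and $Q_{k+1}=AQ_k-DQ_{k-1}$. We test an output with the same polynomials of the full matrix:
$$
W_k(J,x)=\tfrac1N\,x^\top Q_k\big(J,(1-\tfrac1N)I\big)\,x .
$$
The unread couplings make a vanishing contribution to this statistic.

**Proposition 2.** *For every sampler and every fixed $k\ge1$, $\;W_k(J,X)-\frac1NX^\top Q_k(A,D)X\to0$ in probability.*

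On a correct sample the statistic has a definite limit.

**Proposition 3.** *Fix $\beta\in(0,1]$ and $k\ge1$. If $X\sim p_J$, then $W_k(J,X)\to\beta^k$ in probability.*

The proofs are in Appx. A.2 and A.3. Together the propositions force an accurate sampler to make the operator norm of $Q_k(A,D)$ at least $\beta^k-o(1)$ for every fixed $k$. It remains to find how large this norm can be under a given budget.

## 3 An Algorithm and a Matching Limit

### 3.1 Notations

For a pair $e=\{i,j\}$ we write $J_e=J_{ij}$ and $x_e=x_ix_j$. The operator norm of a matrix is $\|M\|$, and its largest absolute entry is $|M|_\infty$. Logarithms are natural.

### 3.2 One-Shot Subsampling

Each factor of (1) is proportional to $1+x_e\tanh(\beta J_e)$. Alg. 1 keeps a factor with probability $\pi$ and strengthens it so that its mean is unchanged.

> **Algorithm 1: One-shot subsampling**
>
> **Input:** $\beta$ and a rate $\pi\in(0,1]$.
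>
> 1. Put each pair in a set $S$ independently with probability $\pi$. Read $J_e$ for $e\in S$.
> 2. Define $\tau_e=\tanh(\beta J_e)\,\mathbf 1\{|J_e|\le3\sqrt{\log N/N}\}$. Set $\omega_e=\tau_e/\pi$ for $e\in S$ and $\omega_e=0$ otherwise.
> 3. Output $X$ with probability proportional to $\prod_e(1+\omega_eX_e)$.

The product in step 3 is an unbiased estimate of the unnormalized target. Its normalizing constant need not concentrate, however, so unbiasedness does not settle the matter. Appx. A.4 shows that the fluctuations of the normalizing constant reweight almost all of the target's mass by a common factor.

**Proposition 4.** *Fix $\lambda\in(0,1)$. Let $\beta$ and $\pi$ depend on $N$, with $\beta^2\le\lambda^2\pi$ and $\pi N/\log N\to\infty$. Then Alg. 1 is well defined for large $N$ and its error tends to $0$. W.h.p. it reads at most $(1+o(1))\pi N$ couplings of each variable.*

The guarantee averages over $S$, so independent samples need independent subsets.

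**Remark.** For fixed $\beta$ and $\pi>16\beta^2$, step 3 can be carried out with vanishing error in polynomial time. Its target is proportional to $\exp(\frac12x^\top Kx)$ with $K_e=\operatorname{artanh}\omega_e$. These entries are independent and symmetric, have variance at most $(1+o(1))\beta^2/(\pi N)$, and are $O(\sqrt{\log N/N})$. Hence $\|K\|\le2\beta/\sqrt\pi+o(1)$ w.h.p. (Bandeira and van Handel, 2016). Gibbs sampling mixes in $O(N\log N)$ updates when the spectrum of $K$ lies in an interval of fixed length less than one (Eldan et al., 2022; Anari et al., 2022).

### 3.3 The Spectrum of an Adaptively Read Matrix

A reader who knew $J$ in advance could keep only positive entries and obtain a norm of order $\sqrt N$. An adaptive reader must choose each entry before seeing it, but can use everything seen so far. The next theorem shows that this freedom cannot move the edge of the spectrum past its value for a uniformly random subset.

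**Theorem 5.** *Fix $q\in(0,1]$ and $\rho>\sqrt q$. For every sampler with budget $q$, w.h.p.*
$$
\|Q_k(A,D)\|\le(k+1)\rho^k\quad\text{for all }k\ge0 .
$$
*In particular, $\|A\|\le2\sqrt q+o(1)$ w.h.p.*

The proof is in Appx. A.5. It follows the roots of $\det(z^2I-zA+D)$ while the entries are revealed. After $D$ is inflated slightly, a power sum of the roots has a drift that opposes any outlier, whichever entry is read next.

**Proof of Theorem 1.** For (a), run Alg. 1 with a fixed $\pi\in(\beta^2,q)$. If $S$ would exceed the budget, output an arbitrary point instead. Prop. 4 gives the claim.

For (b), choose $\rho\in(\sqrt q,\beta)$ and then $k$ with $(k+1)\rho^k<\beta^k/4$. Let $\Omega_J=\{x:W_k(J,x)\ge3\beta^k/4\}$. Prop. 3 gives $\mathbb E\,p_J(\Omega_J)\to1$. Prop. 2 and Theorem 5 show that the output has $W_k(J,X)\le\beta^k/2$ w.h.p., so the error tends to one. Finally, $\|J\|\le3$ w.h.p., and on that event $|W_k(J,x)-W_k(J,x')|=O(\|x-x'\|_2/\sqrt N)$. This gives the Hamming distance. ∎

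### 3.4 A Budget on the Total Number of Reads

A sampler could also spend its reads unevenly across the variables. This saves at most a constant factor.

**Proposition 6.** *Fix $\varepsilon\in(0,1)$. Let $\beta\in(0,1]$ depend on $N$, with $\beta^2N\to\infty$. Every sampler that reads at most $(1-\varepsilon)\beta^2N^2/(8\log2)$ couplings in total has error tending to $1$.*

The proof is in Appx. A.6. Suppose that $\beta\le1$ and $\beta^2N/\log N\to\infty$. By Props. 4 and 6, the total number of reads needed for vanishing error lies between $\beta^2N^2/(8\log2)$ and $\beta^2N^2/2$, up to factors $1+o(1)$. This range includes weakly coupled models in which a vanishing fraction of the couplings is read.

## 4 Related Work

The closest upper bounds are those for minibatch Gibbs sampling (De Sa et al., 2018; Zhang and De Sa, 2019), whose auxiliary variables were placed in a general framework by Yuan and Wang (2024). They retain the spectral gap up to a constant with $O(L^2)$ factors per update, where $L$ bounds the local energy. In (1), $L^2$ has order $\beta^2N$, and a random scan needs at least order $\log N$ updates per variable. At fixed $\beta$, these guarantees therefore do not leave a positive fraction of the couplings unread.

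The closest lower bounds restrict the algorithm. Zhang et al. (2020) bound the batch size of stateless exact Metropolis–Hastings steps. Johndrow et al. (2020) bound the cost of subsampling Markov chains, with generalized linear models as the main application. Jain et al. (2018) approximate the free energy of a dense Ising model from few entries, which is a different task from sampling in total variation.

Several ingredients of our proofs are known. The split $1+\tau x=(1-\pi)+\pi(1+\tau x/\pi)$ is of the kind used by Edwards and Sokal (1988) and in Firefly Monte Carlo (Maclaurin and Adams, 2014). Those methods redraw $S$ given the current state, whereas Alg. 1 draws it once with no state. The expansion in even subgraphs comes from Aizenman et al. (1987). Transfer from a planted model follows Achlioptas and Coja-Oghlan (2008), and El Alaoui et al. (2022) used it for SK sampling.

The matrix inverted in (2) is a form of the Bethe Hessian (Saade et al., 2014). For independent entries, sharp norm bounds are known (Bandeira and van Handel, 2016), including proofs through the Ihara–Bass formula (Benaych-Georges et al., 2020). Treating a resolvent as an approximate martingale is the method of random characteristics (von Soosten and Warzel, 2019). For adaptively chosen entries, the matrix Freedman inequality (Tropp, 2011) gives $\|A\|=O(\sqrt{q\log N})$. Theorem 1 needs the sharp constant in Theorem 5, because the bound is raised to the power $k$.

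## 5 Discussion

For the SK model at fixed $\beta\le1$, one sample requires a fraction $\beta^2$ of each variable's couplings. The threshold has a simple interpretation. The diluted model in Alg. 1 has effective inverse temperature $\beta/\sqrt\pi$, which reaches the critical value $1$ at $\pi=\beta^2$. Theorem 1 shows that no other algorithm can pass that point.

We have not treated $q=\beta^2$, low temperature, external fields, or more than two states per variable. We do not know the sharp constant for a total budget, and we do not give a polynomial-time algorithm for $\beta^2<q\le16\beta^2$. The results are asymptotic, and we report no experiments.

## A Proofs

Throughout, $N$ is large. Besides Itô calculus and Gaussian concentration, we use two classical facts.

**(F1)** There is $c>0$ such that $\mathbb P(\|J\|>3+s)\le e^{-cN(1+s)^2}$ for all $s\ge0$.

**(F2)** Let $\bar Z=2^{-N}\sum_xe^{\beta H_J(x)-\beta^2(N-1)/4}$. For fixed $\beta<1$, $\frac1N\log\bar Z\to0$ in probability (Aizenman et al., 1987).

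On $[0,1]$, the function $\beta\mapsto\frac1N\log\bar Z$ is Lipschitz with constant $(\|J\|+1)/2$. Hence (F2) holds uniformly for $\beta\in[0,1]$.

### A.1 Reading in Continuous Time

Let $(B_e)$ be independent Brownian motions in a common filtration, and fix a constant $h$. A *reading process* on a bounded interval $[0,T]$ is given by progressively measurable rates $\chi_e(t)\in\{0,1\}$ with $\int_0^T\chi_e\,dt\le h/N$. For $e=\{i,j\}$, let $\sigma_e$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Starting from zero, set
$$
dA=\sum_e\chi_e\sigma_e\,dB_e,\qquad dD=\sum_e\chi_e\sigma_e^2\,dt .
$$

A sampler defines such a process with $h=1$. Its private randomness is known at time $0$. To read $e$, run $B_e$ for time $1/N$ and take the increment as $J_e$. The sampler finishes by time $T_0=N/2$, when $(A,D)$ are the matrices of Sec. 2.2.

The *completed* process then runs all unread pairs simultaneously on $[T_0,T_0+1/N]$. It ends at $(J,(1-\frac1N)I)$. The joint law of $J$ and the output is correct, because the unread couplings are independent $\mathcal N(0,1/N)$ variables given the sampler's observations.

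Each $Q_k$ is a polynomial in the entries of $A$ and $D$, so Itô's formula applies to (2) coefficient by coefficient. It gives
$$
dG=\sum_e\chi_e\big[\theta\,G\sigma_eG\,dB_e+\theta^2G\sigma_e(G-I)\sigma_eG\,dt\big],
$$
that is,
$$
dQ_k=\sum_e\chi_e\Big[\sum_{a+b=k-1}Q_a\sigma_eQ_b\,dB_e+\sum_{\substack{a+b+c=k-2\\c\ge1}}Q_a\sigma_eQ_c\sigma_eQ_b\,dt\Big]. \tag{3}
$$

**Lemma 7.** *For every reading process, w.h.p. $|Q_k(t)|_\infty\le N^{-1/3}$ for all $t\le T$ and $1\le k\le\sqrt{\log N}$.*

*Proof.* Put $L=\log^2N$. We prove by induction that $|Q_k|_\infty\le L^k/\sqrt N$. This suffices because $L^k=N^{o(1)}$.

Stop the process if the bound fails at an index below $k$. Let $w_0=I$, and for $a\ge1$ let every entry of $w_a$ equal $L^a/\sqrt N$. For $a<k$, the deterministic matrix $w_a$ bounds $Q_a$ entrywise, and its rows have Euclidean norm $L^a$.

By Cauchy–Schwarz, the martingale part of $(Q_k)_{uv}$ has quadratic variation at most
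$$
\frac hN\,2k\sum_{a+b=k-1}\sum_{i,j}w_a(u,i)^2w_b(j,v)^2\le\frac{2hk^2L^{2k-2}}N .
$$
It therefore ever exceeds $L^k/(2\sqrt N)$ in absolute value with probability at most $2e^{-\log^3N/(16h)}$.

The total drift is at most
$$
\frac hN\sum_{a,b,c}\frac{L^c}{\sqrt N}\sum_{i,j}w_a(u,i)\big(w_b(i,v)+w_b(j,v)\big)\le\frac{2hk^2L^{k-2}}{\sqrt N}\le\frac{L^k}{2\sqrt N}.
$$
A union bound over $u$, $v$ and $k$ completes the proof. ∎

### A.2 Proof of Prop. 2

Use the completed process. The process $(\|A(t)\|-3)_+$ is a submartingale, so (F1) and Doob's inequality give $\sup_t\|A(t)\|\le4$ w.h.p. Stop if this bound or that of Lemma 7 fails. The vectors $y_a=Q_aX/\sqrt N$, $a\le k$, then have norm $O(1)$.

Since $X$ is known at time $T_0$, we may apply (3) to $\frac1NX^\top Q_kX$ on the final interval, which has length $1/N$. We have
$$
\sum_e(y_a^\top\sigma_ey_b)^2\le2\|y_a\|_2^2\|y_b\|_2^2,
$$
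so the martingale part has variance $O(1/N)$. For $c\ge1$,
$$
\sum_e|y_a^\top\sigma_eQ_c\sigma_ey_b|\le2N\,|Q_c|_\infty\|y_a\|_2\|y_b\|_2,
$$
so the total drift is $O(N^{-1/3})$. ∎

### A.3 Proof of Prop. 3

Let $\mathbb P$ be the law of $(J,X)$ when $X\sim p_J$. Under the planted law $\mathbb P^{\rm pl}$, the vector $X$ is uniform and
$$
J=J'+\tfrac\beta N(XX^\top-I),
$$
where $J'$ is independent of $X$ and has the law of the original couplings. Comparing Gaussian densities gives $d\mathbb P^{\rm pl}/d\mathbb P=\bar Z$. Hence, for any event $E$ and any $u>0$,
$$
\mathbb P(E)\le\mathbb P(\bar Z<e^{-u})+e^u\,\mathbb P^{\rm pl}(E). \tag{4}
$$

Apply Prop. 2 to the sampler that reads nothing and outputs a uniform vector. This gives $W_a(J',X)\to0$ for every $a\ge1$. Put $g(\theta)=1+\sum_{a\ge1}\theta^aW_a(J',X)$. By the Sherman–Morrison formula, adding $\beta XX^\top/N$ to $J'$ changes $g$ into $g/(1-\beta\theta g)$, whose $k$th coefficient tends to $\beta^k$. Subtracting $\beta I/N$ changes that coefficient by $O(1/N)$ when $\|J'\|\le3$. Thus $W_k(J,X)\to\beta^k$ in $\mathbb P^{\rm pl}$-probability.

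Now fix $X$. By sign symmetry its value does not affect the law of $W_k$. On the set $\{\|J'\|\le3\}$, the statistic is an $O(N^{-1/2})$-Lipschitz function of the standard Gaussians $\sqrt NJ'_e$. Extend it to the whole space with the same Lipschitz constant. Gaussian concentration and (F1) give
$$
\mathbb P^{\rm pl}(|W_k-\beta^k|>\varepsilon)\le e^{-c'N}
$$
for each $\varepsilon>0$ and some $c'>0$. Apply (4) with $u=c'N/2$ and use (F2). ∎

### A.4 Proof of Prop. 4

Call a set $\Gamma$ of pairs *even* if every vertex has even degree in it. For an array $w=(w_e)$, write $w^\Gamma=\prod_{e\in\Gamma}w_e$. Then
$$
Z(w):=2^{-N}\sum_x\prod_e(1+w_ex_e)=\sum_{k\ge0}Y_k(w),\qquad Y_k(w):=\sum_{\Gamma\text{ even},\,|\Gamma|=k}w^\Gamma .
$$
Both $Z$ and $Y_k$ are unchanged when every $w_e$ is multiplied by $x_e$, for a fixed $x$. A scalar argument denotes a constant array.

Every even graph is an edge-disjoint union of cycles, and there are at most $N^k/(2k)$ cycles of length $k$. So for $0\le m\le\lambda^2/N$,
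$$
\sum_k\lambda^{-k}Y_k(m)\le\exp\Big(\sum_{k\ge3}\frac{\lambda^k}{2k}\Big)\le\kappa:=(1-\lambda)^{-1/2}. \tag{5}
$$

**Lemma 8.** *Let the pairs $(w_e,\eta_e)$ be i.i.d. Suppose that $\mathbb E\eta_e=0$, $\mathbb E\eta_e^2\le\lambda^2/N$, $\mathbb Ew_e=m\in[0,\lambda^2/N]$ and $\mathbb E(w_e-\eta_e)^2=o(1/N)$. Suppose also that $\mathbb E|Y_k(w)|\le\kappa\lambda^{k/2}$ for all $k$. Then $Z(w)-Z(m)Z(\eta)\to0$ in $L^1$.*

*Proof.* Fix $k$ and write $w_e=m+\xi_e$. Then
$$
Y_k(w)=\sum_{\Gamma}\sum_{F\subseteq\Gamma}m^{k-|F|}\xi^F .
$$
Group the pairs $(\Gamma,F)$ by isomorphism type, and let $V(\cdot)$ count non-isolated vertices. In a given type there are $O(N^{V(F)})$ sets $F$, each with $O(N^{V(\Gamma)-V(F)})$ extensions $\Gamma$. The products $\xi^F$ are orthogonal, with second moment $O(N^{-|F|})$. So the type contributes $O(N^\alpha)$ in $L^2$, where
$$
\alpha=V(\Gamma)-|\Gamma|-\tfrac12\big(V(F)-|F|\big)=\sum_u\Big(1-\frac{\deg_\Gamma u}2-\frac{\mathbf 1\{\deg_Fu>0\}}2+\frac{\deg_Fu}4\Big),
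$$
and the sum runs over the non-isolated vertices of $\Gamma$.

A summand is zero if $\deg_\Gamma u=2$ and $\deg_Fu\in\{0,2\}$. Otherwise it is at most $-1/4$. We may therefore keep only the pairs in which $F$ and $\Gamma\setminus F$ are vertex-disjoint even graphs.

An even graph has at most as many vertices as edges. Hence, for a given even $F$, the sum over $\Gamma\setminus F$ equals $Y_{k-|F|}(m)+O(1/N)$. For the same reason there are $O(N^l)$ even sets $F$ of size $l$. The differences $\xi^F-\eta^F$ are orthogonal and have second moment $o(N^{-l})$. Therefore
$$
Y_k(w)-\sum_{l\le k}Y_{k-l}(m)Y_l(\eta)\to0\quad\text{in }L^2 .
$$
By (5), $\mathbb EY_l(\eta)^2=Y_l(\mathbb E\eta_e^2)\le\kappa\lambda^l$. So the displayed difference has $L^1$ norm $O((k+1)\lambda^{k/2})$, uniformly in $N$. Summing over $k$ by dominated convergence proves the lemma. ∎

We now prove the proposition. We have
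$$
|\tau_e|/\pi\le\epsilon_N:=3\sqrt{\log N/(\pi N)}\to0,
$$
so the weights in Alg. 1 are positive. A union bound shows that w.h.p. the truncation in step 2 affects no pair. The bound on the number of reads is Chernoff's inequality. Put $v=\mathbb E\omega_e^2=\mathbb E\tau_e^2/\pi\le\lambda^2/N$.

**A tilted law.** Let $P$ be the law of $(J,S,X)$ in Alg. 1, and define $dP^*=Z(\omega)\,dP$. Explicitly,
$$
P^*(dJ,S,x)=P(dJ)\,P(S)\,2^{-N}\prod_e(1+\omega_ex_e).
$$
This is a probability law. Under it, $X$ is uniform, and the pairs $(J_eX_e,\mathbf 1\{e\in S\})$ are i.i.d. and independent of $X$. Summing over $S$ gives
$$
P^*(dJ,x)=P(dJ)\,2^{-N}\prod_e(1+\tau_ex_e). \tag{6}
$$
Thus $P^*(X\in\cdot\mid J)=p_J$ whenever there is no truncation.

**Two couplings.** We add two arrays under $P^*$, using independent randomness for each pair.

First, given $(J,X)$, a pair belongs to $S$ with probability $(\pi+\tau_eX_e)/(1+\tau_eX_e)$. This is within $2\pi\epsilon_N$ of $\pi$. Couple $S$ maximally, pair by pair, with a rate-$\pi$ subset $S'$ that is independent of $(J,X)$. Put $\omega'_e=\tau_e\mathbf 1\{e\in S'\}/\pi$. Then $\mathbb E^*(\omega_e-\omega'_e)^2\le2\epsilon_Nv$.

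Second, the law of $\omega_eX_e$ under $P^*$ has density $1+\omega$ with respect to the symmetric law of $\omega_e$ under $P$. It is obtained by drawing $\eta_e$ from the symmetric law and, if $\eta_e<0$, flipping its sign with probability $|\eta_e|$. This coupling has $\mathbb E^*(\omega_eX_e-\eta_e)^2\le2\epsilon_Nv$.

The means are $\mathbb E^*\omega_eX_e=v$ and $\mathbb E^*\omega'_eX_e=\pi v$. Moreover,
$$
\mathbb E^*|Y_k(\omega)|=\mathbb E_P\big[Z(\omega)|Y_k(\omega)|\big],\qquad \mathbb E^*|Y_k(\omega')|=\mathbb E_P\big[Z(\tau)|Y_k(\omega)|\big].
$$
Both are at most $\kappa\lambda^{k/2}$, by Cauchy–Schwarz and (5). Lemma 8 applies to the arrays $(\omega_eX_e)$ and $(\omega'_eX_e)$, and gives
$$
Z(\omega)-Z(v)Z(\eta)\to0,\qquad Z(\omega')-Z(\pi v)Z(\eta)\to0\quad\text{in }L^1(P^*). \tag{7}
$$
In particular $Z(\omega)-c_NZ(\omega')\to0$ in $L^1(P^*)$, where $c_N=Z(v)/Z(\pi v)\in[1,\kappa]$.

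**Removing the tilt.** Fix $\delta>0$. The law of $\eta$ under $P^*$ is that of $\omega$ under $P$. So (7) and the definition of $P^*$ give
$$
P(Z(\omega)\le\delta)=P^*(Z(\eta)\le\delta)\le P^*\big(Z(\omega)\le2\kappa\delta\big)+o(1)\le2\kappa\delta+o(1).
$$
The function $f(z)=1/\max(z,\delta)$ is Lipschitz. Hence
$$
\mathbb E^*\Big|\frac1{Z(\omega)}-f\big(c_NZ(\omega')\big)\Big|\le P(Z(\omega)\le\delta)+o(1)\le2\kappa\delta+o(1).
$$
Reweighting $P^*$ by $1/Z(\omega)$ gives $P$. Reweighting it by $f(c_NZ(\omega'))$ multiplies the marginal (6) by a function of $J$ alone, because $S'$ is independent of $(J,X)$. So there is a function $\phi(J)\ge0$, which we set to zero when truncation occurs, such that
$$
\mathbb E_J\sum_x|\hat p_J(x)-\phi(J)p_J(x)|\le2\kappa\delta+o(1).
$$
The inner sum is at least $|1-\phi(J)|$. By the triangle inequality, the error of Alg. 1 is at most $2\kappa\delta+o(1)$. Let $\delta\to0$. ∎

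### A.5 Proof of Theorem 5

For symmetric $A$ and diagonal $D$ with $0\preceq D\preceq I$, put
$$
C=\begin{pmatrix}A&-D\\I&0\end{pmatrix},\qquad\text{so that}\quad\det(I-\theta C)=\det(I-\theta A+\theta^2D).
$$
Let $\operatorname{rad}(A,D)$ be the larger of $1$ and the spectral radius of $C$.

Write a real number $y$ as $z+1/z$ with $|z|\ge1$, and put $\zeta(y)=|z|$. Then $\zeta=1$ on $[-2,2]$, and $z$ is real elsewhere. The Chebyshev polynomials $u_k(y)=\sum_{j=0}^kz^{k-2j}$ have generating function $(1-\theta y+\theta^2)^{-1}$ and satisfy
$$
|u_k|\le(k+1)\zeta^k,\qquad u_k^2=\sum_{l=0}^ku_{2l},\qquad u_k\ge\zeta^k\ \text{ if $k$ is even and }\zeta>1. \tag{8}
$$

**Lemma 9.** *Let $0\preceq D\preceq I$.*

*(i) Every eigenvalue of $C$ with modulus above $1$ is real.*

*(ii) There is a positive semidefinite matrix-valued measure $\nu$ of total mass $I$, supported on $\{\zeta\le\operatorname{rad}(A,D)\}$, such that $Q_k=\int u_k\,d\nu$. Hence $\|Q_k\|\le(k+1)\operatorname{rad}(A,D)^k$.*

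*(iii) The $i$th column of $Q_k$ has squared norm at most $\sum_{l=0}^k(Q_{2l})_{ii}$.*

*Proof.* (i) If $z\ne0$ is an eigenvalue, then $z^2I-zA+D$ has a unit null vector. Pairing with that vector gives $z^2-az+d=0$, with $a$ real and $d\in[0,1]$. A non-real root has $|z|^2=d\le1$.

(ii) Attach a half-infinite path to each index $i$, with first edge weight $\sqrt{1-d_i}$ and all other weights $1$. This extends $A$ to a bounded self-adjoint operator $\mathcal A$. Let $\nu$ be the compression of its spectral measure to the original indices.

For $|z|>1$, the resolvent at $z+1/z$ of a half-infinite path with unit weights has corner entry $1/z$. The Schur complement of $z+1/z-\mathcal A$ on the original indices is therefore $zI-A+D/z$. It is invertible unless $z$ is an eigenvalue of $C$, which gives the support of $\nu$. Taking $\theta=1/z$ small gives $G(\theta)=\int(1-\theta y+\theta^2)^{-1}d\nu(y)$.

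(iii) The column is a projection of a column of $u_k(\mathcal A)$, whose squared norm is $\int u_k^2\,d\nu_{ii}$. Apply (8). ∎

**Setup.** Take the sampler's reading process on $[0,T_0]$, and choose $s\in(\sqrt q,\rho)$. The pair $(A(s^2t)/s,\,D(s^2t)/s^2)$ is a reading process with $h=s^{-2}$, and the rescaling multiplies $Q_k$ by $s^{-k}$. By Lemma 9(ii), it suffices to prove the following.

> If a reading process has $d_i(T)\le q<1$ for all $i$, and $1<\rho<\rho'$ are fixed, then $\operatorname{rad}(A(T),D(T))\le\rho'$ w.h.p.

Set $\gamma=(\log N)^{-10}$ and $\rho_1=\rho^{3/4}$. Let $R$ and $\ell$ be the least even integers with $\rho^R\ge\gamma^{-2}$ and $\rho^\ell\ge N^8$. Then
$$
R=O(\log\log N),\qquad\ell=\Theta(\log N),\qquad\rho^R=O(\gamma^{-2}),\qquad\rho_1^{-R}\le\gamma^{3/2}.
$$
The symbol $\Lambda$ denotes any quantity of absolute value at most $\rho_1^\ell(\log N)^{O(1)}$.

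Put $\tilde D=(1+\gamma)D\preceq I$. A tilde marks objects built from $(A,\tilde D)$. Stop the process when $\operatorname{rad}(A,\tilde D)$ reaches $\rho$ or the bound of Lemma 7 fails. The estimates in Steps 1–3 hold up to that time.

**Step 1: the potential.** Let $\Phi=\operatorname{tr}(\tilde C^{\ell+2})/(\ell+2)$. This is the coefficient of $\theta^{\ell+2}$ in $-\log\det(I-\theta A+\theta^2\tilde D)$. By Itô's formula, a running pair $e$ contributes to this series the drift
$$
\theta^2\Big[\tfrac12\operatorname{tr}(\sigma_e\tilde G\sigma_e\tilde G)-(1+\gamma)\operatorname{tr}(\sigma_e^2\tilde G)\Big].
$$
Its contribution to the drift of $\Phi$ is therefore
$$
b_e=\frac12\sum_{r=1}^{\ell-1}\operatorname{tr}(\sigma_e\tilde Q_r\sigma_e\tilde Q_{\ell-r})-\gamma\operatorname{tr}(\sigma_e^2\tilde Q_\ell). \tag{9}
$$
We show that $b_e\le\Lambda$ for every pair $e$, so the reader's choice does not matter.

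**Step 2: low degrees.** The resolvent identity gives
$$
\tilde G=G-\gamma\theta^2GDG+\gamma^2\theta^4GD\tilde GDG,
$$
and hence
$$
\tilde Q_r=Q_r-\gamma\sum_{a+b=r-2}Q_aDQ_b+\gamma^2\sum_{a+b+c=r-4}Q_aD\tilde Q_cDQ_b. \tag{10}
$$
By Lemmas 7 and 9(iii), the columns of $Q_a$ have norm at most $2$ for $a\le R$. Lemma 9(ii) gives $\|\tilde Q_c\|\le(c+1)\rho^c$. So for $1\le r\le R$, the three terms of (10) have entries bounded by
$$
N^{-1/3},\qquad4\gamma r,\qquad4\gamma^2r^3\rho^r,
$$
respectively. In particular $(\tilde Q_R)_{ii}=O(R^3)$. By (8), $\zeta^R\le u_R+R+2$ everywhere, so
$$
\int\zeta^R\,d\tilde\nu_{ii}=O(R^3). \tag{11}
$$

Next let $\theta$ be real with $|\theta|\le1/\rho_1$. Let $U(\theta)$ be the $2\times2$ principal block of $\sum_{r=1}^R\theta^r\tilde Q_r$ indexed by $e$. The three terms of (10) contribute as follows.

- The first contributes $O(RN^{-1/3})$.
- The third contributes $O(R^4\gamma^2\rho^{R/4})=O(R^4\gamma^{3/2})$.
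- The second contributes the block of $-\gamma\theta^2EDE$, where $E=\sum_{a\le R-2}\theta^aQ_a$, up to an error $O(\gamma R^2\rho_1^{-R})$ from the terms with $a+b>R-2$.

The matrix $EDE$ is positive semidefinite. Therefore
$$
U(\theta)\preceq O(R^4\gamma^{3/2})\,I\preceq\tfrac\gamma4I. \tag{12}
$$

**Step 3: bounding the drift.** Only the blocks indexed by $e$ enter (9), and on them $\sigma_e$ is an orthogonal matrix. Let $\hat\nu$ be that block of $\tilde\nu$. Let $\mu=\operatorname{tr}\hat\nu$, a positive measure of mass $2$. Put
$$
M=\int_{\zeta>\rho_1}u_\ell\,d\mu\;\ge\int_{\zeta>\rho_1}\zeta^\ell\,d\mu\;\ge0 .
$$
The last term of (9) equals $-\gamma M+\Lambda$.

The terms of (9) with $r\le R$ or $\ell-r\le R$ sum to
$$
\int\operatorname{tr}\Big(\sigma_e\Big[\sum_{r=1}^Ru_{\ell-r}(y)\,\tilde Q_r\Big]\sigma_e\,d\hat\nu(y)\Big).
$$
Here $\|\tilde Q_r\|\le(\log N)^{O(1)}$, so the region $\zeta\le\rho_1$ contributes $\Lambda$. On the region $\zeta>\rho_1$, the number $z$ is real and $|u_{\ell-r}-z^{-r}u_\ell|\le r$. We may therefore replace the bracket by $u_\ell(y)U(1/z)$ at a cost $\Lambda$. Since $u_\ell\ge0$ there, (12) bounds these terms by $\gamma M/4+\Lambda$.

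For $R<r<\ell-R$, we have
$$
|\operatorname{tr}(\sigma_e\tilde Q_r\sigma_e\tilde Q_{\ell-r})|\le(\ell+1)^2\iint\zeta(y)^r\zeta(y')^{\ell-r}\,d\mu(y)\,d\mu(y').
$$
Let $\zeta_-\le\zeta_+$ be the two values $\zeta(y),\zeta(y')$ in order. The integrand is at most $\zeta_-^R\zeta_+^{\ell-R}$. This is at most $\rho_1^\ell$ if $\zeta_+\le\rho_1$, and at most $\gamma^{3/2}\zeta_-^R\zeta_+^\ell$ otherwise. By (11), these terms sum to at most
$$
O(\ell^3R^3\gamma^{3/2})\,M+\Lambda\le\gamma M/4+\Lambda .
$$
Adding the three bounds gives $b_e\le-\gamma M/2+\Lambda\le\Lambda$.

**Step 4: conclusion.** We have $\Phi(0)=0$ and $\sum_e\int\chi_e\,dt=\frac12\sum_id_i(T)\le N/2$. The martingale part of $\Phi$ has bounded integrands before stopping. So the stopped potential satisfies $\mathbb E\Phi\le N\rho_1^\ell(\log N)^{O(1)}$.

Since $\ell$ is even, Lemma 9(i) gives $(\ell+2)\Phi+2N\ge0$ at all times. The same quantity is at least $\rho^\ell$ if $\operatorname{rad}(A,\tilde D)$ has reached $\rho$. By Markov's inequality, the process stops for that reason with probability at most
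$$
N\rho^{-\ell/4}(\log N)^{O(1)}\le N^{-1}(\log N)^{O(1)}\to0 .
$$
Together with Lemma 7, this shows that $\operatorname{rad}(A,\tilde D)\le\rho$ at time $T$ w.h.p.

On this event, $z^2I-zA+\tilde D$ is nonsingular for real $|z|>\rho$. It is positive definite for large $|z|$, and hence for all such $z$. Thus $\pm A\preceq\rho I+\tilde D/\rho$. For $z\ge\rho'$ it follows that
$$
zI+D/z\mp A\succeq\Big[(z-\rho)\Big(1-\frac1{\rho z}\Big)-\gamma\Big]I\succ0 .
$$
So $C$ has no real eigenvalue of modulus at least $\rho'$. By Lemma 9(i), $\operatorname{rad}(A,D)\le\rho'$. ∎

### A.6 Proof of Prop. 6

Let $n=(1-\varepsilon)\beta^2N^2/(8\log2)$. For a fixed $x$, the sum of $J_ex_e$ over the pairs read is a martingale with at most $n$ increments, each conditionally $\mathcal N(0,1/N)$. It exceeds $u$ with probability at most $e^{-Nu^2/(2n)}$. For $u=(1-\varepsilon/4)\beta N/2$ this is $o(2^{-N})$, so w.h.p. no $x$ exceeds $u$.

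Given the sampler's observations and output, the unread part of $H_J(X)$ is a centered Gaussian with variance at most $N/2$. It is therefore $o(\beta N)$ in probability. So the output satisfies, w.h.p., the event
$$
E=\{H_J(X)\le(1-\varepsilon/8)\beta N/2\}.
$$

It remains to show that $E$ is unlikely when $X\sim p_J$. Under $\mathbb P^{\rm pl}$, $H_J(X)$ is Gaussian with mean $\beta(N-1)/2$ and variance $(N-1)/2$. Hence $\mathbb P^{\rm pl}(E)\le e^{-c\beta^2N}$ for some $c=c(\varepsilon)>0$. By (4), it suffices that $\bar Z\ge e^{-c\beta^2N/2}$ w.h.p.

Pass to a subsequence along which $\beta$ converges. If the limit is positive, the uniform form of (F2) applies. If the limit is zero, then with $x$ uniform,
$$
\mathbb E\bar Z^2\le\mathbb E_x\exp\Big(\frac{\beta^2}{2N}\Big(\sum_ix_i\Big)^2\Big)\le(1-\beta^2)^{-1/2}\to1 .
$$
Since $\mathbb E\bar Z=1$, this gives $\bar Z\to1$ in probability, which suffices because $\beta^2N\to\infty$. ∎
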